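# Stable Correction of Incoherent Conditional Probability Assessments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Incoherent probability assessments are often replaced by nearby coherent ones. We ask how much such a correction must amplify a small revision of the assessments. For conditional probabilities, the nearest coherent assessment in the maximum norm can be discontinuous. Suppose instead that the correction may exceed the minimum distance by a factor $1+\eta$, where $0<\eta\le1$. We show that, for $k$ assessments, the best worst-case amplification of a change in one assessment has order $k/\eta$. This holds both for lower probabilities and for precise probabilities. The upper bounds do not depend on the size of the possibility space, and conditioning events may have probability zero. For lower probabilities the order remains $k/\eta$ when all the assessments change at once. For precise probabilities we then obtain $O(k^{3/2}/\eta)$, and the exact order is left open. The rules are constructed by iterating natural extension and by matrix scaling.

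*Key words:* coherence; conditional probability; correction; lower probability; Lipschitz retraction; matrix scaling; natural extension

## 1 Introduction

### 1.1 The stability problem

Walley, Pelessoni and Vicig [21] gave algorithms for checking a finite set of conditional probability assessments, and they also explained how to repair it. Inconsistent assessments are reduced by the smallest constant $\varepsilon_1$ that avoids uniform loss [21, subsection 2.4], and natural extension then makes them coherent [21, subsection 3.8]. Their examples show, however, that inferences can jump under a minute perturbation. This suggests a further problem.

**The stability problem:** can conditional assessments be corrected, almost minimally, so that a small revision of the assessments causes only a small revision of the result? If so, how much amplification is unavoidable?

Fix conditional events $A_1|B_1,\dots,A_k|B_k$ on a finite space $\Omega$, with each $B_i$ non-empty. Let $m\le k$ be the number of distinct conditioning events. An assessment is a vector $c\in[0,1]^k$. Let $\Pi$ be the set of vectors that are coherent as precise probabilities, in de Finetti's sense. Let $\mathcal C\supseteq\Pi$ be the set of vectors that are coherent as lower probabilities, in the sense of [21,22].

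For $T=\Pi$ or $T=\mathcal C$, write
$$r_T(c)=\min_{x\in T}\|c-x\|_\infty .$$
For precise assessments, $r_\Pi(c)$ is the degree of inconsistency $\varepsilon_1$ of [21].

A *correction rule* for $T$ is a map $R:[0,1]^k\to T$ that fixes every point of $T$. We call it *$\eta$-minimal* if
$$\|R(c)-c\|_\infty\le(1+\eta)\,r_T(c)\quad\text{for all }c .$$
Its *sensitivities* are
$$s_p(R)=\sup_{c\ne c'}\frac{\|R(c)-R(c')\|_\infty}{\|c-c'\|_p}\qquad(p=1,2,\infty),$$
so that $s_1\le s_2\le s_\infty$. Revising one assessment by $\delta$ moves each corrected value by at most $s_1\delta$. Revising all of them by up to $\delta$ moves each corrected value by at most $s_\infty\delta$.

### 1.2 Numerical examples

The first example shows why some tolerance $\eta>0$ is needed.

**Example 1** Let $\Omega=\{1,2,3,4\}$, and assess the four singletons and the conditional event $\{1\}|\{1,2\}$. For $0<\varepsilon<1/2$ and $0<t\le1/2$, put
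$$p^\pm=\Big(t(\tfrac12\pm\varepsilon),\ t(\tfrac12\mp\varepsilon),\ \tfrac{1-t}2,\ \tfrac{1-t}2\Big),\qquad c^\pm=(p_1^\pm+\varepsilon,\dots,p_4^\pm+\varepsilon,\ \tfrac12).$$
Every $x\in\mathcal C$ has $x_1+\dots+x_4\le1$. Hence $\|x-c^\pm\|_\infty\ge\varepsilon$, and equality requires $x_j=p_j^\pm$ for $j\le4$. Since $t>0$, this forces $x_5=\frac12\pm\varepsilon$. Thus $(p^\pm,\frac12\pm\varepsilon)$ is the unique nearest point to $c^\pm$, both in $\mathcal C$ and in $\Pi$. It is also the result of subtracting $\varepsilon_1=\varepsilon$ and taking the natural extension.

As $t\to0$, the assessments $c^+$ and $c^-$ converge to the same vector, while their corrections stay $2\varepsilon$ apart. For $\varepsilon=0.4$ the corrected conditional probabilities are $0.9$ and $0.1$. So no exactly minimal rule for these events is continuous.

One might try to remove the jump by averaging the corrections of nearby assessments. That fails because coherence is not preserved by averaging.

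**Example 2** Assess $A\cap B$, $B$ and $A|B$, where $A$ and $B$ are logically independent. Both $(0,1,0)$ and $(0,0,1)$ belong to $\Pi$. Their midpoint $(0,\frac12,\frac12)$ is not even in $\mathcal C$, since its last two values imply the lower bound $\frac14$ for the first.

### 1.3 The solution

Let $s_p^T(k,\eta)$ be the infimum of $s_p(R)$ over all $\eta$-minimal rules for $T$, in the worst case over all families of $k$ conditional events.

**Theorem 1** *For $k\ge9$ and $0<\eta\le1$,*
$$\frac{k-8}{4\eta}\le s_1^{\mathcal C}(k,\eta)\le s_\infty^{\mathcal C}(k,\eta)\le\frac{9k}{\eta}
\qquad\text{and}\qquad
\frac{k-8}{4\eta}\le s_1^{\Pi}(k,\eta)\le\frac{35k}{\eta}.$$

The upper bounds hold however small the probabilities of the conditioning events may be. We also prove the following refinements.

(a) For precise assessments, $k$ can be replaced by $m$ in the upper bound. There is also an $\eta$-minimal rule with $s_2\le93m/\eta$, and hence $s_\infty\le93m\sqrt k/\eta$.

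(b) The growth with $k$ is caused by conditioning. For lower probabilities with $m=1$, there is an $\eta$-minimal rule with $s_\infty\le11/\eta$.

(c) Giving up near-minimality does not remove the growth of $s_\infty$. For some families every correction rule, for either $\Pi$ or $\mathcal C$, has $s_\infty\ge(k-4)/2$.

### 1.4 Previous work on the problem

The least-committal correction of assessments that avoid uniform loss was studied in [3,15]. Other correction methods minimize a discrepancy [4] or a measure of constraint violation [16]. Quaeghebeur [17] corrects unconditional lower previsions by multi-objective linear programming, and [23] is a recent study of coherent projection of conditional predictions. Troffaes and Hable [19] characterize the stability of unconditional natural extension and show that it can be forced by a small perturbation. We know of no earlier correction rule with a sensitivity bound that holds uniformly over all families of $k$ conditional events.

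The closest mathematical results come from approximation theory. A conditional probability is a ratio of two linear forms, so approximation from $\Pi$ is a case of generalized rational approximation on $k$ points. Konyagin [7] showed that near-best generalized rational approximations can be chosen continuously; see also [20]. Ryutin [13] showed that in $C[0,1]$ they cannot, in general, be chosen uniformly continuously when the multiplicative tolerance is small. For approximation from linear subspaces of $C[0,1]$, the order $1/\eta$ of the Lipschitz constant appears in Al'brekht [1]. For conditional probabilities, Theorem 1 replaces continuity by a global Lipschitz bound and determines how that bound grows with $k$.

Section 3 uses several known ideas. Rounding at a scale proportional to the distance from a set is standard in Lipschitz extension [6,9]. Those constructions end with an average in a linear space, which Example 2 rules out. We replace the average by one based on Sinkhorn's theorem [18]. A related parametrization of conditional probabilities, by sums over conditioning events, is due to Matúš [11] and Morton [12].

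### 1.5 Outline of the paper

Section 2 constructs a rule for lower probabilities, and Section 3 constructs one for precise probabilities. Section 4 proves the lower bounds and completes the proof of Theorem 1. Section 5 lists what remains open.

### 1.6 Notation

Inequalities between vectors, minima $\wedge$ and maxima $\vee$ are taken coordinatewise. A scalar added to a vector is added to every coordinate. Events are identified with their indicators, and $\alpha=1+\eta$. We often use the inequality $|r_T(c)-r_T(c')|\le\|c-c'\|_\infty$, and we allow any $c\in\mathbb R^k$ in $r_T(c)$.

A measure $P$ on $\Omega$, not necessarily normalized, is *positive* if every point has positive mass. In that case $q(P)$ is the vector with coordinates $P(A_i\cap B_i)/P(B_i)$.

An assessment $c$ *avoids uniform loss* (AUL) if there are no $\varepsilon>0$ and non-zero $\lambda\ge0$ with $\sum_i\lambda_iB_i(A_i-c_i+\varepsilon)\le0$. We use two standard facts.

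**(F1)** $\Pi$ is the closure of $\{q(P):P\text{ positive}\}$.

Indeed, by Ville's theorem of the alternative, $c$ satisfies AUL if and only if for each $\varepsilon>0$ some positive $P$ has $q(P)>c-\varepsilon$. Now apply [21, Lemma 2], which says that precise assessments are coherent exactly when the lower assessments $c_i$ for $A_i|B_i$ and $1-c_i$ for $A_i^c|B_i$ together satisfy AUL.

**(F2)** A vector $c$ satisfies AUL if and only if some $q\in\Pi$ has $q\ge c$. Its natural extension to the assessed events is then given by
$$E(c)_i=\min\{q_i:q\in\Pi,\ q\ge c\},$$
and $c$ is coherent if and only if $E(c)=c$. See [21, subsections 2.1 and 3.2] and [22].

We use this formula also when $c$ has negative coordinates. By (F2), $\mathcal C$ consists of the minima of non-empty finite subsets of $\Pi$, and $k$ elements always suffice. So $\mathcal C$ is compact and closed under $\wedge$, and $E(c)$ is the least element of $\mathcal C$ that dominates $c$.

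## 2 Correcting lower probabilities

In this section $r=r_{\mathcal C}(c)$. A nearest coherent vector lies between $c-r$ and $c+r$. Therefore $c-r$ satisfies AUL, and
$$c-r\le E(c-r)\le c+r. \tag{1}$$

Each vector $E(c-\varepsilon)$ with $r\le\varepsilon\le\alpha r$ is thus coherent and within $\alpha r$ of $c$. Its coordinates are the right-hand limits of the functions $\mu^*(\varepsilon)$ of [21], and they can jump as $\varepsilon$ increases. Our rule follows this curve downwards under a speed limit.

### 2.1 Increasing paths of coherent assessments

We first show that any jump can be filled by coherent assessments.

**Lemma 1** *If $x,z\in\mathcal C$ and $x\le z$, there is a continuous non-decreasing path in $\mathcal C$ from $x$ to $z$.*

**PROOF.** Any two points of $\Pi$ are joined in $\Pi$ by a continuous path that is monotone in each coordinate. For points $q(P)$ and $q(P')$, take $u\mapsto q((1-u)P+uP')$. Its coordinates are ratios of affine functions with positive denominators, so they are monotone. The path has $\ell_1$-length at most $k$, so it has a $k$-Lipschitz parametrization on $[0,1]$. The general case follows from (F1) and the Arzelà–Ascoli theorem.

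Now write $x=q^1\wedge\dots\wedge q^k$ with $q^j\in\Pi$, and choose $q'\in\Pi$ with $q'\ge z$. Let $\gamma^j$ be such a path from $q^j$ to $q'$. Then
$$u\mapsto z\wedge\gamma^1(u)\wedge\dots\wedge\gamma^k(u)$$
is a continuous path in $\mathcal C$ from $x$ to $z$. If the $i$th coordinate of $\gamma^j$ is non-increasing, it is always at least $q'_i\ge z_i$ and does not affect the minimum. Hence the path is non-decreasing. ◇

The next lemma says that an ascent in small steps can be accelerated, so that it finishes in a number of steps determined by its $\ell_1$-length.

**Lemma 2** *Let $h>0$ and $z\in\mathcal C$. Let $u_0\le u_1\le\dots\le z$ be an eventually constant sequence in $\mathcal C$ with $u_{j+1}\le u_j+h$. There is a sequence $(y_j)$ in $\mathcal C$ such that $y_0=u_0$ and, for every $j$,*

*(a) $y_j\ge u_j$ and $y_{j+1}\le y_j+h$;*

*(b) either $y_j=z$ or $jh<\|z-u_0\|_1$.*

**PROOF.** By Lemma 1 there is a continuous non-decreasing $\gamma:[0,1]\to\mathcal C$ with $\gamma(1)=z$ and $\gamma(a_j)=u_j$, where $0=a_0\le a_1\le\cdots$. Put $b_0=0$, let $b_{j+1}$ be the largest $b\in[0,1]$ with $\gamma(b)\le\gamma(b_j)+h$, and set $y_j=\gamma(b_j)$.

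If $b_j\ge a_j$, then $\gamma(a_{j+1})\le\gamma(a_j)+h\le\gamma(b_j)+h$, so $b_{j+1}\ge a_{j+1}$. This gives (a).

If $b_{j+1}<1$, then by continuity some coordinate increases by exactly $h$ from $y_j$ to $y_{j+1}$. When $y_j\ne z$, this applies to each of the first $j$ steps. Hence $jh\le\|y_j-y_0\|_1<\|z-u_0\|_1$, which gives (b). ◇

### 2.2 An algorithm based on natural extension

Fix $\eta>0$ and a step size $h>0$, and put
$$\Lambda=\frac{(2+\eta)k}{\eta},\qquad \varepsilon_j=\max\Big\{r,\ \alpha r-\frac{jh}{\Lambda}\Big\}\quad(j=0,1,\dots).$$

**Algorithm 1**

(a) Set $N=\lceil(2+\eta)kr/h\rceil$ and $x_N=E(c-r)$.

(b) For $j=N-1,\dots,0$, set $x_j=E\big((c-\varepsilon_j)\vee(x_{j+1}-h)\big)$.

(c) Return $R_h(c)=x_0$.

Each step can be carried out by Algorithm 4 of [21]. The distance $r$ is the least $\varepsilon$ for which $c-\varepsilon$ satisfies AUL and $E(c-\varepsilon)\le c+\varepsilon$, so it can be approximated by bisection. Our statements concern exact computation.

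Since $\varepsilon_j\ge\varepsilon_{j+1}$, the coherent vector $x_{j+1}$ dominates the argument of $E$ in step (b). So that step is well defined, and $x_j\le x_{j+1}$. Together with (1), this gives
$$c-\alpha r\le R_h(c)\le c+r. \tag{2}$$

Put $x_j=x_N$ for $j>N$. Call a sequence $(y_j)_{j\ge0}$ in $\mathcal C$ *admissible for $c$* if
$$y_j\ge c-\varepsilon_j\quad\text{and}\quad y_{j+1}\le y_j+h\qquad\text{for all }j .$$

**Lemma 3** *The sequence $(x_j)$ is the least admissible sequence for $c$.*

**PROOF.** It is admissible by construction. Let $(y_j)$ be admissible. For $j\ge N$ we have $\varepsilon_j=r$, so $y_j\ge E(c-r)=x_j$. If $j<N$ and $y_{j+1}\ge x_{j+1}$, then $y_j$ is a coherent vector dominating $(c-\varepsilon_j)\vee(x_{j+1}-h)$. Hence $y_j\ge x_j$. ◇

### 2.3 Sensitivity of the algorithm

**Theorem 2** *Let $\eta>0$ and $L=(2+\eta)^2k/\eta$. Each $R_h$ is an $\eta$-minimal rule for $\mathcal C$, and*
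$$\|R_h(c)-R_h(c')\|_\infty\le L\|c-c'\|_\infty+h. \tag{3}$$
*As $h\to0$ through powers of two, $R_h$ converges pointwise to an $\eta$-minimal rule $R$ with $s_\infty(R)\le L$.*

**PROOF.** The first assertion follows from (2). To prove (3), we turn the sequence $(x_j)$ for $c$ into an admissible sequence for $c'$. Put $\delta=\|c-c'\|_\infty$, and let $r'$ and $\varepsilon'_j$ refer to $c'$.

Let $z=E(c'-r')$ and $u_j=x_j\wedge z$. These satisfy the assumptions of Lemma 2, which supplies a sequence $(y_j)$. By (1) and (2),
$$0\le z-u_0\le\delta+r'+\alpha r\le(2+\eta)(r'+\delta),$$
and therefore
$$\|z-u_0\|_1\le\Lambda\eta(r'+\delta). \tag{4}$$

Let $\ell=\lceil L\delta/h\rceil$, so that
$$\ell h/\Lambda\ge(2+\eta)\delta. \tag{5}$$
We claim that $(y_{j+\ell})_{j\ge0}$ is admissible for $c'$. Only the inequality $y_{j+\ell}\ge c'-\varepsilon'_j$ needs proof. It holds if $y_{j+\ell}=z$, because $z\ge c'-r'\ge c'-\varepsilon'_j$.

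Otherwise, Lemma 2(b), (4) and (5) give $jh/\Lambda<\eta r'-2\delta$. Consequently
$$\varepsilon'_j\ge\alpha r'-jh/\Lambda>r'+2\delta\ge r+\delta .$$
Also, by (5),
$$\varepsilon'_j\ge\alpha(r-\delta)-jh/\Lambda\ge\alpha r-(j+\ell)h/\Lambda+\delta .$$
These two inequalities say that $\varepsilon'_j\ge\varepsilon_{j+\ell}+\delta$. Hence
$$x_{j+\ell}\ge c-\varepsilon_{j+\ell}\ge c'-\varepsilon'_j .$$
The vector $z$ has the same lower bound, and $y_{j+\ell}\ge x_{j+\ell}\wedge z$. This proves the claim.

Lemma 3 now gives
$$R_h(c')\le y_\ell\le y_0+\ell h\le R_h(c)+L\delta+h .$$
Exchanging $c$ and $c'$ proves (3).

Finally, if $(y_j)$ is admissible with step size $h/2$, then $(y_{2j})$ is admissible with step size $h$. So $R_h\le R_{h/2}$ by Lemma 3. The limit therefore exists, and it lies in the compact set $\mathcal C$. Inequalities (2) and (3) pass to the limit. ◇

### 2.4 A single conditioning event

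When $m=1$, averaging preserves coherence and the factor $k$ disappears.

**Proposition 1** *If $m=1$ and $\eta>0$, then*
$$R(c)=\int_0^1E\big(c-(1+\eta u)r\big)\,du$$
*is an $\eta$-minimal rule for $\mathcal C$ with $s_\infty(R)\le(2+\eta)^2/\eta+2$.*

**PROOF.** Here $\Pi$ is convex. So is $\mathcal C$, because a mixture of two lower envelopes is the lower envelope of the pairwise mixtures. The integrand $g(u)$ is monotone and lies between $c-\alpha r$ and $c+r$. Thus $R$ is an $\eta$-minimal rule.

Let $\tilde g$ be the integrand for $c'$, and put $\delta=\|c-c'\|_\infty$. For all $u,v$ we have $\tilde g(u)-g(v)\le(2+\eta)r+2\delta$. If $\eta r\le(2+\eta)\delta$, this already gives the required bound on $R(c')-R(c)$.

Otherwise put $\sigma=(2+\eta)\delta/(\eta r)<1$. For $u\ge\sigma$,
$$c'-(1+\eta u)r'\le c-(1+\eta(u-\sigma))r ,$$
so $\tilde g(u)\le g(u-\sigma)$. Integrating gives
$$R(c')-R(c)\le\sigma\big((2+\eta)r+2\delta\big)\le\big((2+\eta)^2/\eta+2\big)\delta .$$
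The result follows by symmetry. ◇

## 3 Correcting precise probabilities

The method of Section 2 takes lower envelopes, so it does not preserve precision. For $\Pi$ we need a stable way of combining several precise models into one.

### 3.1 Balanced pooling

Let $D_1,\dots,D_m$ be the distinct conditioning events, and let $P_1,\dots,P_N$ be positive measures. For non-zero $w\ge0$, put
$$P_w=\sum_jw_jP_j,\qquad W_{aj}=\frac{w_jP_j(D_a)}{P_w(D_a)} .$$
The row $W_a=(W_{aj})_j$ is the posterior distribution over the models given $D_a$, and
$$q_i(P_w)=\sum_jW_{aj}\,q_i(P_j)\qquad\text{when }B_i=D_a. \tag{6}$$

The posterior weights can be arbitrarily sensitive to $w$, since the numbers $P_j(D_a)$ may have very different magnitudes. We therefore prescribe the average posterior weights. Given a probability vector $t$, call $w$ *balanced for $t$* if
$$\frac1m\sum_{a=1}^mW_{aj}=t_j\qquad(j=1,\dots,N). \tag{7}$$

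Sinkhorn's theorem [18] states that the rows and columns of a matrix with positive entries can be multiplied by positive numbers so as to achieve any prescribed positive row and column sums with equal totals. The scaled matrix is unique. Apply this to the matrix $(P_j(D_a))$, restricted to the columns with $t_j>0$, with row sums $1$ and column sums $mt_j$. Put $w_j=0$ for the other columns. It follows that a balanced $w$ exists and that $W$ is unique.

Define the *balanced pool* to be $Q(t)=q(P_w)\in\Pi$. It depends only on the models with $t_j>0$. Write $\operatorname{TV}(t,t')=\frac12\|t-t'\|_1$.

**Lemma 4** *Let $\Delta$ be the diameter, in the maximum norm, of $\{q(P_j):t_j+t'_j>0\}$. Then*
$$\|Q(t)-Q(t')\|_\infty\le m\,\Delta\operatorname{TV}(t,t').$$

**PROOF.** Let $w,w'$ be balanced for $t,t'$, with matrices $W,W'$. Put $\sigma_b=P_{w'}(D_b)/P_w(D_b)$. Then $W'_{bj}-W_{bj}$ has the sign of $w'_j-\sigma_bw_j$.

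Fix $a$ and let $J=\{j:w'_j>\sigma_aw_j\}$, so that
$$\operatorname{TV}(W_a,W'_a)=W'_a(J)-W_a(J).$$
If $\sigma_b\le\sigma_a$, then $W'_{bj}\ge W_{bj}$ for all $j\in J$. If $\sigma_b>\sigma_a$, then $W'_{bj}\le W_{bj}$ for all $j\notin J$. Since the rows sum to one, $W'_b(J)\ge W_b(J)$ in both cases. Summing over $b$ and using (7),
$$\operatorname{TV}(W_a,W'_a)\le m\big(t'(J)-t(J)\big)\le m\operatorname{TV}(t,t').$$
The result follows from (6). ◇

Comparing the multipliers of two scalings is a familiar technique, and we claim no novelty for the inequality between $W$ and $W'$. See [2] for monotonicity properties of matrix scaling and [10] for recent work on its robustness. What matters here is that the bound does not involve the numbers $P_j(D_a)$.

### 3.2 An algorithm based on balanced pooling

Write $r(\cdot)=r_\Pi(\cdot)$, and let $0<\eta\le1$. For each mesh size $g\in\{2^n:n\in\mathbb Z\}$ and each grid point $v\in g\mathbb Z^k$, fix a solution $P_{g,v}$ of the linear system
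$$P(\omega)\ge1\ \ (\omega\in\Omega),\qquad |P(A_i\cap B_i)-v_iP(B_i)|\le(r(v)+g)\,P(B_i)\ \ (i=1,\dots,k). \tag{8}$$
A solution exists by (F1). Any choice is allowed, provided that it depends only on $(g,v)$.

Round $c$ randomly to the grid by
$$V_g(c)_i=g\,\lfloor c_i/g+U_i\rfloor ,$$
where the $U_i$ take values in $[0,1]$. Then $\|V_g(c)-c\|_\infty\le g$. Let $\nu_g(c)$ be the distribution of the pair $(g,V_g(c))$. We consider two versions.

*Common rounding.* Here $U_1=\dots=U_k$ is a single uniform variable. The distribution $\nu_g(c)$ has at most $k+1$ support points, which are vertices of a simplex in Kuhn's triangulation [8].

*Independent rounding.* Here the $U_i$ are independent, with density $f(u)=2\sin^2(\pi u)$ on $[0,1]$. There are at most $2^k$ support points.

**Algorithm 2**

(a) If $r(c)=0$, return $c$.

(b) Otherwise set $\rho=\eta\,r(c)/3$. Choose a power of two $h$ with $h\le\rho\le2h$, and set $\theta=\rho/h-1$.

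(c) Set $t(c)=(1-\theta)\,\nu_{h/2}(c)+\theta\,\nu_h(c)$.

(d) Return the balanced pool $R(c)=Q(t(c))$ of the measures $P_{g,v}$.

When $\rho$ is a power of two, both choices of $h$ give $t(c)=\nu_{\rho/2}(c)$, so the rule is well defined. It is deterministic, because it uses only the distribution of the rounding. With common rounding it needs at most $2k+2$ systems (8) and one matrix scaling, in addition to the distances $r(c)$ and $r(v)$.

### 3.3 Sensitivity of the algorithm

**Lemma 5** *We have $\operatorname{TV}(\nu_g(c),\nu_g(c'))\le\kappa\|c-c'\|_p/g$, where $(p,\kappa)=(1,1)$ for common rounding and $(p,\kappa)=(2,\pi)$ for independent rounding.*

**PROOF.** For common rounding, use the same uniform variable for $c$ and $c'$. The $i$th rounded coordinates differ with probability at most $|c_i-c'_i|/g$. Sum over $i$.

For independent rounding, put $a=(c'-c)/g$. It suffices to bound the total variation distance between the distributions of $U$ and $U+a$. The joint density $F$ of $U$ is continuously differentiable on $\mathbb R^k$, so this distance is at most
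$$\frac12\int|a\cdot\nabla F|=\frac12\,\mathbb E\Big|\sum_ia_i\frac{f'(U_i)}{f(U_i)}\Big| .$$
The variables $f'(U_i)/f(U_i)$ are independent, with mean zero and variance $\int_0^1(f')^2/f=4\pi^2$. By the Cauchy–Schwarz inequality, the right-hand side is at most $\pi\|a\|_2$. ◇

**Theorem 3** *Let $0<\eta\le1$. Algorithm 2 defines an $\eta$-minimal rule for $\Pi$. With common rounding, $s_1(R)\le35m/\eta$. With independent rounding, $s_2(R)\le93m/\eta$.*

**PROOF.** If $(g,v)$ has positive weight in $t(c)$, then $g\le\rho$ and $\|v-c\|_\infty\le g$. By (8),
$$\|q(P_{g,v})-c\|_\infty\le r(v)+2g\le r(c)+3g\le\alpha\,r(c). \tag{9}$$
By (6), the pool satisfies the same bound. So $R$ is $\eta$-minimal.

Next fix $c$ with $r(c)>0$. Let $c'$ be close to $c$, and put $\delta=\|c-c'\|_p$, with $(p,\kappa)$ as in Lemma 5. For sufficiently small $\delta$ we can use the same $h$ for both points in step (b). Then $|\theta-\theta'|\le\eta\delta/(3h)$, and Lemma 5 gives
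$$\operatorname{TV}(t(c),t(c'))\le\Big(\frac\eta3+\kappa(2-\theta)\Big)\frac\delta h\le\Big(\frac23+\frac{9\kappa}4\Big)\frac\delta\rho .$$
The last step uses $1/h=(1+\theta)/\rho$ and $(2-\theta)(1+\theta)\le9/4$.

By (9), the diameter $\Delta$ in Lemma 4 is at most $4r(c)+5\delta$. Since $\rho=\eta\,r(c)/3$, that lemma yields
$$\limsup_{c'\to c}\frac{\|R(c)-R(c')\|_\infty}{\|c-c'\|_p}\le\frac{(8+27\kappa)\,m}{\eta}. \tag{10}$$

Now let $c,c'$ be arbitrary. If the segment between them misses $\Pi$, then (10) holds at each of its points. So $R$ is Lipschitz on the segment with the same constant.

If the segment contains a point $c''\in\Pi$, then
$$\|R(c)-c''\|_\infty\le\alpha\,r(c)+\|c-c''\|_\infty\le3\|c-c''\|_\infty ,$$
and similarly for $c'$. Adding gives $\|R(c)-R(c')\|_\infty\le3\|c-c'\|_\infty$, which is a stronger bound.

Finally, $8+27=35$ and $8+27\pi<93$. ◇

## 4 Lower bounds for the sensitivity

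We construct events for which, near a certain assessment, coherence allows $n$ of the values to rise only one after another. A correction that moves all of them must then follow a long path.

### 4.1 A staircase of conditional events

Let $n\ge3$ and $\Omega=\{a_1,a_2,a_3,d_1,\dots,d_n\}$. Put
$$A=\{a_1\},\qquad H=\{a_1,a_2\},\qquad G=\{a_1,a_2,a_3\}.$$
The *staircase family* consists of the conditional events
$$X_i=A\,|\,(G\cup\{d_i\})\ \ (i<n),\qquad X_n=H\,|\,(G\cup\{d_n\}),$$
$$Y_i=\{d_{i+1}\}\,|\,\{d_i,d_{i+1}\}\ \ (i<n),\qquad A|H,\quad A^c|H,\quad H|G,\quad H^c|G .$$
It has $k=2n+3$ and $m=2n+1$. In this section we index coordinates by these events.

For small $\tau>0$ and $\xi\in[0,\infty)^n$, let $c^\tau(\xi)$ be the assessment that gives $\tau^2\xi_i$ to $X_i$, gives $1$ to each $Y_i$, and gives $\tau,1-\tau,\tau,1-\tau$ to the last four events. Define
$$S=\{\xi\in[0,1]^{n-1}\times[0,\infty):\ (1-\xi_i)\,\xi_{i+1}=0\text{ for all }i<n\}.$$
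The points of $S$ have the form $(1,\dots,1,u,0,\dots,0)$.

**Lemma 6** *(a) If $0<\tau<1$ and $0<u<1/\tau$, then $c^\tau(0)$ and $c^\tau(1,\dots,1,u)$ belong to $\Pi$.*

*(b) Let $\tau\to0$ along a sequence. Suppose that $x^\tau\in\mathcal C$, that $\|x^\tau-c^\tau(0)\|_\infty=O(\tau^2)$, and that $x^\tau(X_i)/\tau^2\to\xi_i$ for each $i$. Then $\xi\in S$.*

**PROOF.** (a) Give $a_1,a_2,a_3$ the masses $\tau^2,\ \tau-\tau^2,\ 1-\tau$. For the first assessment, give $d_i$ the mass $M^i$. For the second, give it the mass $M^{i-n}\big(1/(\tau u)-1\big)$. In each case let $M\to\infty$ and apply (F1).

(b) For a positive measure $P$, put $q=q(P)$ and $\theta_i=P(G)/(P(G)+P(d_i))$. Then
$$q(X_i)=q(A|H)\,q(H|G)\,\theta_i\ \ (i<n),\qquad q(X_n)=q(H|G)\,\theta_n . \tag{11}$$
Since $(P(G)+P(d_i))(P(G)+P(d_{i+1}))\ge P(G)\,(P(d_i)+P(d_{i+1}))$, we also have
$$(1-\theta_i)\,\theta_{i+1}\le1-q(Y_i)\qquad(i<n). \tag{12}$$
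By (F1) and compactness, every $q\in\Pi$ satisfies (11) and (12) for some $\theta\in[0,1]^n$.

Consider any $q\in\Pi$ with $q\ge x^\tau$. Because the family contains the complements of $A|H$ and $H|G$,
$$q(A|H)=\tau+O(\tau^2),\qquad q(H|G)=\tau+O(\tau^2),\qquad 1-q(Y_i)=O(\tau^2),$$
uniformly in $q$. Hence (11) gives $0\le\xi_i\le1$ for $i<n$, and clearly $\xi_n\ge0$.

Suppose that $\xi_i<1$ for some $i<n$. By (F2), for each $\tau$ we can choose $q\ge x^\tau$ in $\Pi$ with $q(X_i)=x^\tau(X_i)$. For this choice, (11) gives $\theta_i\to\xi_i<1$. Then $\theta_{i+1}=O(\tau^2)$ by (12), and so $q(X_{i+1})=O(\tau^3)$ by (11). Since $x^\tau\le q$, it follows that $\xi_{i+1}=0$. ◇

### 4.2 The cost of climbing the staircase

**Theorem 4** *Consider the staircase family with $n\ge3$, and let $T=\Pi$ or $T=\mathcal C$.*

*(a) For each $\eta>0$, every $\eta$-minimal rule for $T$ has $s_1(R)\ge(n-2)/(2\eta)$.*

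*(b) Every correction rule for $T$ has $s_\infty(R)\ge n$.*

**PROOF.** We first note a property of $S$. Let $\phi:[u_0,u_1]\to S$ be $L$-Lipschitz in the maximum norm, and suppose that $j$ of its coordinates pass from $0$ to $1$. For each of these coordinates, the set $\{u:0<\phi_i(u)<1\}$ has measure at least $1/L$. These sets are disjoint, by the definition of $S$. Hence
$$L(u_1-u_0)\ge j. \tag{13}$$

(a) Assume that $L=s_1(R)$ is finite. Fix $0<u_0<1/\alpha$ and $u_1>\alpha$. For $u\in[u_0,u_1]$ consider the assessments $c^\tau(0,\dots,0,u)$, which differ from each other in only one coordinate. By Lemma 6(a), for small $\tau$ their distance from $T$ is at most $\tau^2\min\{u,1\}$. So $R$ moves them by at most $\alpha\tau^2\min\{u,1\}$.

Let $\phi^\tau(u)$ be the vector of corrected values of $X_1,\dots,X_n$, divided by $\tau^2$. The maps $\phi^\tau$ are $L$-Lipschitz, and
$$\|\phi^\tau(u)-(0,\dots,0,u)\|_\infty\le\alpha\min\{u,1\}. \tag{14}$$
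By the Arzelà–Ascoli theorem, they converge along some sequence $\tau\to0$ to an $L$-Lipschitz map $\phi$. By Lemma 6(b), $\phi$ takes its values in $S$.

From (14), $\phi_1(u_0)\le\alpha u_0<1$ and $\phi_n(u_1)\ge u_1-\alpha>0$. So coordinates $2,\dots,n-1$ of $\phi$ are all $0$ at $u_0$ and all $1$ at $u_1$. Thus (13) holds with $j=n-2$. Let $u_0\to1/\alpha$ and $u_1\to\alpha$, and use $\alpha-1/\alpha\le2\eta$.

(b) Assume that $L=s_\infty(R)$ is finite, and consider $c^\tau(u,\dots,u)$ for $0\le u\le1$. By Lemma 6(a), $R$ fixes the two endpoints. All the corrections are therefore within $L\tau^2$ of $c^\tau(0)$. The same limiting argument gives an $L$-Lipschitz path $\phi:[0,1]\to S$ from $(0,\dots,0)$ to $(1,\dots,1)$. By (13), $L\ge n$. ◇

**PROOF OF THEOREM 1.** The upper bounds follow from Theorems 2 and 3, since $(2+\eta)^2\le9$ and $m\le k$. For the lower bounds, apply Theorem 4(a) with $n=\lfloor(k-3)/2\rfloor\ge(k-4)/2$. If $k$ is even, add the event $G|G$ to the staircase family and assess it at $1$ throughout. This does not affect the proof of Theorem 4. ◇

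## 5 Conclusions

Exactly minimal correction of conditional probabilities can be discontinuous, but every positive tolerance allows a Lipschitz rule. For $0<\eta\le1$, the unavoidable worst-case effect of revising one assessment has order $k/\eta$, for both precise and lower probabilities.

These bounds concern the corrected values of the assessed events. Natural extension to a new event can still jump, even between coherent assessments: take $p^+$ and $p^-$ of Example 1 as assessments of the four singletons alone.

Three questions remain open.

(a) **Simultaneous revision of precise assessments**: Theorems 3 and 4 place $s_\infty^\Pi(k,\eta)$ between constant multiples of $k/\eta$ and $k^{3/2}/\eta$. We have not determined its order.

(b) **Few conditioning events**: For precise assessments, the bound on $s_1$ depends only on $m$ and $\eta$. For lower probabilities we have obtained a bound independent of $k$ only when $m=1$.

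(c) **Faster computation**: Algorithm 1 attains the bound of Theorem 2 up to an additive error $h$, using $O(1+kr/h)$ vector natural extensions when $\eta\le1$. We do not know whether a number polynomial in $k$ and $\log(1/h)$ would suffice.
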